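# Dobrushin conditions and a square-root speed-up for systematic scan

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study single-site dynamics for the Ising model with couplings $J$ of either sign and arbitrary external fields. Let $\lambda/n$ be the spectral gap of random-update heat-bath Glauber dynamics. Random updates with any single-site rule, and heat-bath scans in any order, need $\Omega(1/\lambda)$ passes over the $n$ sites to relax in $L^2$. Suppose that the matrix $(|J_{kl}|)$ has spectral radius $\varrho\le 1$, a Dobrushin condition which includes the boundary case. We show that systematic scan then relaxes in $O(1/\sqrt\lambda)$ passes, for every scan order, if each update is a Metropolis update that is replaced by a heat-bath update with probability $\sqrt\lambda$. The implied constant is absolute, and the chain has no auxiliary variables. The bound is tight for most scan orders. When $\varrho<1$, the relaxation bound $O(1/(1-\varrho))$ of Dobrushin's method can thus be replaced by $O(1/\sqrt{1-\varrho})$. When $1<\varrho\le2$, we still gain a factor of order $(\lambda+\varrho-1)^{-1/2}$ over random updates. These bounds concern the relaxation time. The corresponding speed-up of the worst-case mixing time remains open.

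## 1 Introduction

A *two-spin system* on the sites $[n]$ is a strictly positive probability distribution $\pi$ on the configurations $x\in\{-1,1\}^n$. For a function $f$ of the configuration, put $D_kf=\frac12(f|_{x_k=1}-f|_{x_k=-1})$. The *local field* at site $k$ is $h_k=D_k\log\pi$, and the mean of $x_k$ given the other spins is $\mu_k=\tanh h_k$. Our main example is the Ising model
$$\pi(x)\propto\exp\left(\tfrac12x^TJx+\eta\cdot x\right),$$
where $J$ is symmetric with zero diagonal and $\eta\in\mathbb R^n$. More generally, we say that $\pi$ is *governed by* such a matrix $J$ if $D_kD_l\log\pi(x)$ lies between $0$ and $J_{kl}$ for all $x$ and all $k\ne l$. This allows many-body interactions, as long as the interaction of each pair keeps its sign.

An *update* of site $k$ is a transition matrix $P^{[k]}$ that preserves $\pi$ and changes no spin except $x_k$. *Random-update* dynamics has transition matrix $\frac1n\sum_kP^{[k]}$, and *systematic scan* has transition matrix $P_\to=P^{[1]}\cdots P^{[n]}$. Renaming the sites gives the other scan orders.

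Let $Q_kf=(x_k-\mu_k)D_kf$. The heat-bath update, which resamples $x_k$ from its conditional distribution, is $I-Q_k$. The Metropolis update flips $x_k$ with probability $\min(1,e^{-2x_kh_k})$. The *$\varepsilon$-damped Metropolis update* is the heat-bath update with probability $\varepsilon$ and the Metropolis update otherwise. Thus
$$P^{[k]}=I-\omega_kQ_k,\qquad \omega_k=1+(1-\varepsilon)e^{-2|h_k|}.$$
We call the resulting $P_\to$ the *$\varepsilon$-damped scan*.

The *relaxation time* $t_{\rm rel}(P)$ is the least $t$ such that $\|P^tf\|\le\frac12\|f\|$ for all $f$ of mean zero, where the norm is that of $L^2(\pi)$. It controls the cost of Monte Carlo estimation: in equilibrium, the average of $f$ over $t$ steps has variance at most $4t_{\rm rel}\operatorname{Var}_\pi(f)/t$. Let $\lambda\in(0,1]$ be the smallest positive eigenvalue of $\mathcal L=\sum_kQ_k$. Random-update heat-bath dynamics has spectral gap $\lambda/n$, so it relaxes after work equivalent to $\Theta(1/\lambda)$ scans.

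Put $R_{kl}=|J_{kl}|$, and let $\varrho$ be the spectral radius of $R$. The heat-bath influence of site $k$ on site $l$ is at most $\tanh R_{kl}\le R_{kl}$. Hence $R$ is a dependency matrix in the sense of Dyer, Goldberg and Jerrum [13], and $\varrho$ is at most its largest row sum. The usual Dobrushin condition [12] for the Ising model asks that these row sums be less than 1.

It was shown in [13] that a small total influence on a site, or of a site, makes every scan rapidly mixing. The extensions in [14, 17] give a convergence rate of order $1-\varrho$ per heat-bath scan, matching the rate for random updates. Much of [13] concerns the boundary case of total influence 1. There, an update that flips a spin deterministically can make the scan periodic [13, Observation 13].

These results give conditions under which scanning does no harm. We show that, with nearly deterministic flips, it gives a quadratic gain.

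**Theorem 1** *There is an absolute constant $C$ with the following property. Suppose that $\pi$ is governed by $J$ and that $\varrho\le2$. For every scan order and every $\varepsilon\in(0,1]$, the $\varepsilon$-damped scan satisfies*
$$t_{\rm rel}(P_\to)\le C\,\frac{\lambda+(\varrho-1)_++\varepsilon^2}{\varepsilon\lambda}.$$
*In particular, if $\varrho\le1$ and $\varepsilon=\sqrt\lambda$, then $t_{\rm rel}(P_\to)\le2C/\sqrt\lambda$.*

Some damping is needed, since the undamped scan is periodic when $\pi$ is uniform. If $\varrho<1$, the damping can be chosen without knowing $\lambda$.

**Corollary 2** *Suppose that $\pi$ is governed by $J$ and that $\varrho<1$. Let $\varepsilon=\sqrt{1-\varrho}$ and $\delta\in(0,1)$. For every scan order, the $\varepsilon$-damped scan has relaxation time $O((1-\varrho)^{-1/2})$. It is within total variation distance $\delta$ of $\pi$*

*(a) after $O\big((1-\varrho)^{-1/2}\log\frac{2}{\delta\pi(x)}\big)$ scans, if it starts from $x$;*

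*(b) after $O\big((1-\varrho)^{-1/2}\big(\operatorname{tr}(J^2)\log\frac2{1-\varrho}+\log\frac2\delta\big)\big)$ scans, if $\pi$ is the Ising model with $\eta=0$ and the initial configuration is uniformly random.*

For couplings of size $O(1/n)$ we have $\operatorname{tr}(J^2)=O(1)$, so the bound in (b) does not depend on $n$.

The next theorem shows that the gain needs both the systematic order and the Metropolis rule. It also shows that the square root cannot be improved by another choice of $\varepsilon$.

**Theorem 3** *Let $\pi$ be a two-spin system.*

*(a) Random-update dynamics, with any choice of updates, has relaxation time at least $n/(4\lambda)$.*

*(b) In every order, the $\varepsilon$-damped scan has relaxation time at least $\varepsilon/(8\lambda)$. This includes the heat-bath scan, for which $\varepsilon=1$.*

*(c) Suppose that $\pi$ is governed by $J$ with $\varrho\le2$, and let $\delta\in(0,1)$. For all but a fraction $\delta$ of the scan orders, the $\varepsilon$-damped scan has relaxation time $\Omega(\sqrt{\delta/\lambda})$ for every $\varepsilon\in[0,1]$.*

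So when $\varrho\le1$, the best damped scan in a typical order has relaxation time $\Theta(\lambda^{-1/2})$. The gain is a large-degree phenomenon, and it occurs on every regular graph of large degree.

**Observation 4** *Consider the Ising model on a $\Delta$-regular graph, with $\eta=0$ and coupling $\varrho/\Delta$ on each edge, where $0\le\varrho\le1$. Then $1-\varrho\le\lambda=O(1-\varrho+\Delta^{-1/2})$.*

If $\Delta\ge(1-\varrho)^{-2}$, random updates and heat-bath scans therefore need $\Omega(1/(1-\varrho))$ passes on such a graph, while the scan of Corollary 2 needs $O(1/\sqrt{1-\varrho})$. Theorem 1 also reaches the tree uniqueness threshold. If the maximum degree is $\Delta\ge3$ and $\tanh|J_{kl}|\le1/(\Delta-1)$, then $\varrho\le\min(2,1+O(1/\Delta))$. A suitable $\varepsilon$ then gains a factor $\Omega(\min(\lambda^{-1/2},\Delta^{1/2}))$ over random updates.

Most earlier work on scan concerns heat-bath updates. General polynomial comparisons with random updates are given in [16, 21], and examples separating the mixing times in [18]. Blanca and Rafid [6] prove optimal mixing under entropy tensorization on graphs of bounded degree. The heat-bath case of Theorem 3(b) is essentially known [21]. The Metropolis scans analysed exactly by Diaconis and Ram [11] converge at rates comparable to those of random updates.

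For Gaussian distributions, updates with $\omega_k$ close to 2 are known as over-relaxation [1, 4]. They inherit the square-root acceleration that Young [23] proved for the corresponding linear iteration. Kahan [20] extended that acceleration to arbitrary orders for Stieltjes matrices, and Theorem 1 is an analogue of his result for discrete spins. The Gaussian analysis rests on an exact linear recursion for the means. A spin system has no such recursion, and $\omega_k$ is forced away from 2 wherever the local field is strong.

Another route to acceleration enlarges the state space with momentum variables [9, 10]. This has been analysed for the Curie–Weiss model [5] and for continuous distributions [8, 15]; see [3, 24, 25] for recent work in this direction. The form of our bound parallels that of Cao, Lu and Wang [8] for kinetic Langevin dynamics. We know of no earlier square-root speed-up for systematic scan on a general class of discrete spin systems.

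Section 2 develops an exact decomposition into pairs of sites, in the spirit of the Bochner identity of [7]. It shows that a strong local field, which increases the damping, also reduces the influences by enough to compensate. The order of the scan enters through an antisymmetric form, which we bound in Section 3. That section is the main new step; it uses a discrete counterpart of the Witten Laplacian method [19]. Theorem 1 and Corollary 2 are proved in Section 4, and Theorem 3 and Observation 4 in Section 5.

Two questions are left open. We do not prove that the worst-case mixing time is $O((1-\varrho)^{-1/2}\log n)$, because the logarithm in Corollary 2(a) is typically of order $n$. Nor do we know an analogue of Theorem 1 for more than two spins.

## 2 Pairs of sites

### 2.1 Matrix balancing and flows

Throughout Sections 2–4, $\pi$ is governed by $J$ and $\varrho\le2$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. Put
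$$\kappa=\lambda+(\varrho-1)_+,$$
so that $0<\lambda\le\kappa\le2$ and $\varrho\le1+\kappa$. Let $\sigma_{kl}\in\{-1,1\}$ be the sign of $J_{kl}$, taken to be $1$ if $J_{kl}=0$.

Since $R$ is symmetric, its operator norm is $\varrho$. In particular $\sum_lR_{kl}^2\le4$. As in [13], we balance $R$ using the Perron–Frobenius theorem. Applied to each irreducible block, it gives a positive vector $w$ with $Rw\le\varrho w$.

We need some measures other than $\pi$. Let $\nu$ be a strictly positive measure, not necessarily normalised, on the configurations of a subset of the sites. In $L^2(\nu)$, let $V_k$ be the orthogonal complement of the functions that do not depend on $x_k$. Let $Q_k$, $Q_{kl}$ and $Q_{klm}$ be the orthogonal projections onto $V_k$, $V_k\cap V_l$ and $V_k\cap V_l\cap V_m$. For $\nu=\pi$, this agrees with our earlier definition of $Q_k$.

A *flow* is a family $c=(c_k)$ with $c_k\in V_k$. We put
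$$|c|^2=\sum_k\|c_k\|^2,\qquad \operatorname{div}c=\sum_kc_k.$$
A function $u$ has the gradient flow $\nabla u=(Q_ku)$. We write $\mathcal E(u)=|\nabla u|^2=\langle u,\mathcal Lu\rangle$. By Cauchy–Schwarz,
$$|\langle\operatorname{div}c,u\rangle|\le|c|\,\mathcal E(u)^{1/2}.\tag{1}$$

Let $a$ be a symmetric matrix with zero diagonal. Call $(\nu,a)$ *admissible* if, for all $k\ne l$,
$$R_{kl}\le a_{kl}\le6\qquad\text{and}\qquad R_{kl}-a_{kl}\le\sigma_{kl}D_kD_l\log\nu\le a_{kl}.$$
For such a pair, put $\alpha_k=\sum_la_{kl}w_l/w_k$. The pair $(\pi,R)$ is admissible, with $\alpha_k\le\varrho$.

### 2.2 The geometry of a square

Fix an admissible pair and two sites $k\ne l$. We abbreviate $a=a_{kl}$, $\sigma=\sigma_{kl}$ and $\theta=w_l/w_k$. A *square* is a set of four configurations that agree outside $\{k,l\}$. We write $\mathrm E_\square$ and $\langle\cdot,\cdot\rangle_\square$ for the expectation and inner product conditional on the square. On a square, $\nu$ is proportional to $\exp(Kx_kx_l+gx_k+g'x_l)$, where $K=D_kD_l\log\nu$ satisfies $|K|\le a$.

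The projections $Q_k$, $Q_l$ and $Q_{kl}$ act on each square separately. There $V_k\cap V_l$ is spanned by $x_kx_l/\nu$. Since $x_k\perp V_l$, the orthogonal complement of $V_k\cap V_l$ in $V_k$ is spanned by $Q_kx_k$. Let $e_k$ be this vector normalised to conditional norm 1, and define $e_l$ likewise.

Let $X_k$ and $X_l$ be the two spins standardised on the square, and let $r$ be their correlation. Then $e_k$ is a positive multiple of $X_k-rX_l$. Direct calculation gives
$$\langle e_k,e_l\rangle_\square=-r,\qquad r=\frac{\tanh K}{\sqrt{\big(1+\frac{\sinh^2g}{\cosh^2K}\big)\big(1+\frac{\sinh^2g'}{\cosh^2K}\big)}}.\tag{2}$$
Hence, for $\varphi\in V_k$ and $\psi\in V_l$,
$$\langle\varphi,\psi\rangle=\langle Q_{kl}\varphi,Q_{kl}\psi\rangle-\int r\,\langle\varphi,e_k\rangle_\square\langle\psi,e_l\rangle_\square\,d\nu.\tag{3}$$
Projecting onto the spanning vectors $x_k/\nu$ and $x_kx_l/\nu$ also gives
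$$\|Q_ku\|^2\asymp\sum_{\text{edges}}(\min\nu)(D_ku)^2,\qquad\|Q_{kl}u\|^2\asymp\sum_{\text{squares}}(\min\nu)(D_kD_lu)^2.\tag{4}$$
Here an *edge* is a pair of configurations differing only at $k$, and each minimum is over the edge or square concerned.

For a flow $c$, define the following functions, all constant on squares:
$$p=\theta^{1/2}\langle c_k,e_k\rangle_\square,\qquad q=\theta^{-1/2}\langle c_l,e_l\rangle_\square,\qquad\beta=a(p^2+q^2)-2rpq,$$
$$\Phi_{kl}(c)=\theta^{1/2}\,\mathrm E_\square[x_kc_k]-\sigma\theta^{-1/2}\,\mathrm E_\square[x_lc_l].$$
Thus $\Phi_{kl}$ compares the fluxes across the square in its two directions. Put
$$B_{kl}(c)=a\theta\|Q_{kl}c_k\|^2+a\theta^{-1}\|Q_{kl}c_l\|^2+\int\beta\,d\nu.$$
This is nonnegative and symmetric in $k$ and $l$. It equals $a\theta\|c_k\|^2+a\theta^{-1}\|c_l\|^2-2\int rpq\,d\nu$. So (3) gives the identity
$$\|\operatorname{div}c\|^2=\sum_k(1-\alpha_k)\|c_k\|^2+\sum_{k<l}B_{kl}(c)+2\sum_{k<l}\langle Q_{kl}c_k,Q_{kl}c_l\rangle.\tag{5}$$

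Let $\zeta$ be the largest value of $|\mu_k|$ or $|\mu_l|$ on the square, where the conditional means are taken under $\nu$.

**Lemma 5** *On every square,*
$$R_{kl}(p-\sigma q)^2+(a-|r|)(p^2+q^2)+a\zeta^2(p^2+q^2)\lesssim\beta$$
*and $|\Phi_{kl}(c)-(p-\sigma q)|\le\zeta(|p|+|q|)$. Consequently $R_{kl}\|\Phi_{kl}(c)\|^2\lesssim B_{kl}(c)$.*

**Proof.** We have
$$\beta=|r|\,(p-\operatorname{sgn}(r)q)^2+(a-|r|)(p^2+q^2),$$
which bounds the middle term. If $\sigma r\ge0$, this gives $\beta\ge\frac a2(p-\sigma q)^2$. If $\sigma r<0$, admissibility gives $|r|\le|K|\le a-R_{kl}$, so $\beta\ge R_{kl}(p^2+q^2)$. In both cases $R_{kl}(p-\sigma q)^2\le2\beta$.

Since $|K|\le a\le6$, formula (2) gives
$$a-|r|\gtrsim a\max(a^2,\tanh^2g,\tanh^2g').$$
Also $\zeta\le a+\max(|\tanh g|,|\tanh g'|)$. Hence $a\zeta^2\lesssim a-|r|$, which bounds the third term.

Finally, $\mathrm E_\square[x_kc_k]=\langle c_k,Q_kx_k\rangle_\square=(1-\mathrm E_\square\mu_k^2)^{1/2}\langle c_k,e_k\rangle_\square$. The square root lies in $[1-\zeta,1]$, and the same holds for $l$. □

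### 2.3 A measure on edges

For a site $m$, let $\pi^\pm$ be the function $\pi$ with $x_m$ set to $\pm1$. Define a measure on the configurations of the other sites by
$$\pi^m=(\pi^++\pi^-)(1-\mu_m^2)=\frac4{1/\pi^++1/\pi^-}.$$
The next lemma shows that $\pi^m$ inherits the Dobrushin condition.

**Lemma 6** *(a) For $f\in V_m$ and any function $F$, we have $\langle f,F\rangle_\pi=\langle D_mf,D_mF\rangle_{\pi^m}$. The map $D_m$ is an isometry from $V_m$ onto $L^2(\pi^m)$, and it takes $V_m\cap V_k$ onto the space $V_k$ of $\pi^m$.*

*(b) Put $a^m_{kl}=R_{kl}+R_{km}R_{lm}$ for distinct $k,l\ne m$. Then $(\pi^m,a^m)$ is admissible, with $\alpha_k\le1+3\kappa$. The operator norm of $a^m$ is at most 6.*

**Proof.** (a) The members of $V_m$ are the functions $(x_m-\mu_m)\varphi$ with $\varphi$ independent of $x_m$, and $D_m$ sends such a function to $\varphi$. Averaging over $x_m$ gives the formula and the isometry. For the last claim, let $F$ range over the functions independent of $x_k$.

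(b) On a square for the pair $k,l$, extend $\log\pi^+$ and $\log\pi^-$ multilinearly to $(x_k,x_l)\in[-1,1]^2$. This also extends $h_m$ and $\log\pi^m$. The quantity $D_kD_l\log\pi^m$ is the average over $[-1,1]^2$ of
$$\partial_k\partial_l\log\pi^m=s\,D_kD_l\log\pi^++(1-s)\,D_kD_l\log\pi^--4s(1-s)\,\partial_kh_m\,\partial_lh_m,$$
where $s=\pi^-/(\pi^++\pi^-)$. The sum of the first two terms lies between $0$ and $J_{kl}$. The last term has absolute value at most $R_{km}R_{lm}$. This proves admissibility.

Next, $Rw\le\varrho w$ gives
$$\alpha_k\le\varrho+(\varrho-1)R_{km}w_m/w_k\le\max(1,\varrho)^2\le1+3\kappa.$$
The norm of $a^m$ is at most $\varrho+\sum_kR_{km}^2\le6$. □

### 2.4 Estimates for gradients

From now on the admissible pair is $(\pi,R)$, unless a superscript $m$ indicates $(\pi^m,a^m)$. Put $N(u)^2=\|\mathcal Lu\|^2+\kappa\mathcal E(u)$. Taking $c=\nabla u$ in (5) gives
$$N(u)^2=\sum_k(1+\kappa-\alpha_k)\|Q_ku\|^2+\sum_{k<l}\left(B_{kl}(\nabla u)+2\|Q_{kl}u\|^2\right),\tag{6}$$
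in which every term is nonnegative. Identity (5) also gives $\|\mathcal Lu\|^2\ge(1-\varrho)\mathcal E(u)$, and hence the known bound $\lambda\ge1-\varrho$.

**Lemma 7** *For every function $u$,*

*(a) $\sum_k\|\mu_kQ_ku\|^2\lesssim N(u)^2$;*

*(b) $\sum_l\big\|\sum_{k\ne l}\operatorname{sgn}(k-l)Q_{kl}u\big\|^2\lesssim N(u)^2+\mathcal E(\mathcal Lu)$.*

**Proof.** Take $p$, $q$ and $\beta$ for the flow $\nabla u$, and write $B_{kl}=B_{kl}(\nabla u)$.

(a) By Lemma 5,
$$R_{kl}\theta\|\mu_kQ_ku\|^2\le R_{kl}\theta\|Q_{kl}u\|^2+\int R_{kl}\zeta^2p^2\,d\pi\lesssim B_{kl}.$$
Summing over $l$ gives $\alpha_k\|\mu_kQ_ku\|^2\lesssim\sum_lB_{kl}$. Now add $(1+\kappa-\alpha_k)\|\mu_kQ_ku\|^2$, sum over $k$, and use (6).

(b) We first omit the signs. Since $Q_lQ_ku=Q_{kl}u-r\langle u,e_k\rangle_\square e_l$,
$$Q_l\mathcal Lu=\sum_{k\ne l}Q_{kl}u+(1-\alpha_l)Q_lu+\sum_{k\ne l}z_{kl},$$
where
$$z_{kl}=R_{kl}\theta^{-1}Q_{kl}u+\theta^{-1/2}(R_{kl}q-rp)e_l.$$
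As $|r|\le R_{kl}$, we have $(R_{kl}q-rp)^2\le R_{kl}\beta$. Thus $\|z_{kl}\|^2\le R_{kl}(w_k/w_l)B_{kl}$, and Cauchy–Schwarz gives $\|\sum_kz_{kl}\|^2\le\alpha_l\sum_kB_{kl}$. Also $(1-\alpha_l)^2\lesssim(1+\kappa-\alpha_l)+\kappa$. By (6),
$$\sum_l\Big\|\sum_{k\ne l}Q_{kl}u\Big\|^2\lesssim N(u)^2+\mathcal E(\mathcal Lu).$$

To insert the signs, apply (3) to $\pi^l$, using Lemma 6. For distinct $k,m\ne l$, the inner product $\langle Q_{kl}u,Q_{ml}u\rangle$ differs from the nonnegative number $\|Q_{klm}u\|^2$ by at most $a^l_{km}\|Q_{kl}u\|\|Q_{ml}u\|$. Therefore inserting signs increases $\|\sum_kQ_{kl}u\|^2$ by at most $12\sum_k\|Q_{kl}u\|^2$. By (6), the sum of these increases over $l$ is $O(N(u)^2)$. □

## 3 The effect of the scan order

For a flow $c$ and a function $u$, define
$$\mathcal A(c,u)=\sum_{k<l}\big(\langle c_k,Q_lu\rangle-\langle c_l,Q_ku\rangle\big).$$
This section proves the following bound.

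**Proposition 8** *Suppose that $u$ is a combination of eigenfunctions of $\mathcal L$ with eigenvalues at most 1. Then, for every flow $c$,*
$$|\mathcal A(c,u)|\lesssim|c|\,N(u)+\|\operatorname{div}c\|\,\mathcal E(u)^{1/2}.$$

For a slowly relaxing $u$, the factor $\mathcal E(u)^{1/2}$ can be much larger than $N(u)$. The speed-up comes from the fact that this factor is multiplied by $\|\operatorname{div}c\|$ and not by $|c|$.

### 3.1 Flows with small divergence

**Lemma 9** *For each $k<l$, let $G_{kl}$ be a function that does not depend on $x_k$ or $x_l$. Then, for every flow $c$,*
$$\Big|\sum_{k<l}R_{kl}\langle\Phi_{kl}(c),G_{kl}\rangle\Big|\lesssim\big(\|\operatorname{div}c\|+\sqrt\kappa\,|c|\big)\Big(\sum_{k<l}R_{kl}\|G_{kl}\|^2\Big)^{1/2}+|c|\Big(\sum_{k<l}R_{kl}\mathcal E(G_{kl})\Big)^{1/2}.$$

**Proof.** We split off a part of $c$ that circulates around squares. Consider arrays $Y$ with $Y_{km}=-Y_{mk}\in V_k\cap V_m$. Put $|Y|^2=\sum_{k<m}\|Y_{km}\|^2$, and let $\partial Y$ be the flow with $(\partial Y)_k=\sum_{m\ne k}Y_{km}$. Its divergence is zero.

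Choose $Y$ to minimise $|c-\partial Y|^2+\kappa|Y|^2$, and let $d=c-\partial Y$. Comparison with $Y=0$, and differentiation in $Y_{km}$, give
$$|d|^2+\kappa|Y|^2\le|c|^2,\qquad\kappa Y_{km}=Q_{km}(d_k-d_m).\tag{7}$$
Since $\Phi_{kl}$ is linear, we may treat $d$ and $\partial Y$ separately.

We have $\operatorname{div}d=\operatorname{div}c$, and (7) gives $-2\langle Q_{kl}d_k,Q_{kl}d_l\rangle\le\kappa^2\|Y_{kl}\|^2$. So by (5) and (7),
$$\sum_{k<l}B_{kl}(d)\le\|\operatorname{div}c\|^2+\kappa|d|^2+\kappa^2|Y|^2\le\|\operatorname{div}c\|^2+\kappa|c|^2.$$
By Lemma 5 and Cauchy–Schwarz, the contribution of $d$ is bounded by the first term in the statement.

Now consider $\partial Y$. By Lemma 6, $y^m=(D_mY_{mk})_{k\ne m}$ is a flow for $\pi^m$, and its divergence has norm $\|(\partial Y)_m\|$. Apply (5) to each $y^m$ and sum over $m$.

The last sums in (5) have a nonnegative total. To see this, fix a triple $\{k,l,m\}$, and let $U_1,U_2,U_3$ be the images of $Y_{kl},Y_{lm},Y_{mk}$ under $Q_{klm}$. By (7), $U_1+U_2+U_3=0$. The triple therefore contributes
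$$-2\big(\langle U_1,U_2\rangle+\langle U_2,U_3\rangle+\langle U_3,U_1\rangle\big)=\|U_1\|^2+\|U_2\|^2+\|U_3\|^2\ge0.$$
It follows from Lemma 6(b) and (7) that
$$\sum_m\sum_{k<l}B^m_{kl}(y^m)\le|\partial Y|^2+6\kappa|Y|^2\lesssim|c|^2.\tag{8}$$

Write $G=G_{kl}$. The function $x_kG$ does not depend on $x_l$, so it is orthogonal to $Y_{kl}$. By Lemma 6(a),
$$\langle(\partial Y)_k,x_kG\rangle=-\sum_{m\ne k,l}\langle y^m_k,x_kD_mG\rangle_{\pi^m}.$$
The same holds with $k$ and $l$ exchanged. Hence
$$\langle\Phi_{kl}(\partial Y),G\rangle=-\sum_{m\ne k,l}\langle\Phi^m_{kl}(y^m),D_mG\rangle_{\pi^m}.$$
Moreover $\sum_m\|D_mG\|_{\pi^m}^2=\mathcal E(G)$. Cauchy–Schwarz, Lemma 5 for $\pi^m$, and (8) now bound the contribution of $\partial Y$ by the second term in the statement. □

### 3.2 The test functions

Write $p'$, $q'$ and $\beta'$ for the values of $p$, $q$ and $\beta$ for the flow $\nabla u$. They depend on the pair $k<l$.

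**Lemma 10** *For every $u$ there are functions $G_{kl}$, not depending on $x_k$ or $x_l$, such that*
$$\sum_{k<l}R_{kl}\big(\|G_{kl}-q'\|^2+\mathcal E(G_{kl})\big)\lesssim N(u)^2.$$

**Proof.** Fix $k<l$. On each square, write $D_lu=b+x_kD_kD_lu$ with $b$ constant. Put
$$\chi=\min\big(1,(2-\max(|g|,|g'|))_+\big),\qquad G_{kl}=\theta^{-1/2}\chi b.$$
Wherever $\chi<1$ we have $\zeta\ge\tanh1$. Call a square *central* if $\max(|g|,|g'|)\le6$. The four values of $\pi$ on a central square agree up to a constant factor. Define
$$F=\zeta\,|\langle u,e_l\rangle_\square|+\mathbf 1_{\rm central}\,|D_kD_lu|.$$
By Lemma 5 and (4),
$$R_{kl}\theta^{-1}\|F\|^2\lesssim B_{kl}(\nabla u).\tag{9}$$

Let $v=\mathrm E_\square[1-\mu_l^2]$. Then
$$\langle u,e_l\rangle_\square=v^{-1/2}\,\mathrm E_\square[(1-\mu_l^2)D_lu]=v^{1/2}b+O(|D_kD_lu|).$$
We have $|1-v^{1/2}|\le\zeta$, and $v\gtrsim1$ on central squares. It follows that $|\chi b-\langle u,e_l\rangle_\square|\lesssim F$ on every square. It also follows that $|b|\lesssim F$ on central squares with $\chi<1$. The first of these bounds, with (9) and (6), deals with the terms $\|G_{kl}-q'\|^2$.

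To bound $\mathcal E(G_{kl})$, take $m\ne k,l$ and consider two squares that differ only at $m$. If $\chi$ vanishes on both, then $D_m(\chi b)=0$. Otherwise both are central, since $|D_mg|\le R_{km}\le2$ and $|D_mg'|\le R_{lm}\le2$.

We have $D_m(\chi b)=\chi D_mb+bD_m\chi$, where $b$ is evaluated on either one of the two squares and $\chi$ on the other. If $D_m\chi\ne0$, evaluate $b$ on a square with $\chi<1$. Then, with $F$ evaluated on that square,
$$|D_m(\chi b)|\lesssim\max_{x_k}|D_mD_lu|+(R_{km}+R_{lm})F.$$
Because both squares are central, the minimum of $\pi$ on any edge joining them is comparable to its minimum over all eight configurations. So (4) gives
$$\|Q_m(\chi b)\|^2\lesssim\|Q_{lm}u\|^2+(R_{km}^2+R_{lm}^2)\|F\|^2.$$
Multiply by $R_{kl}\theta^{-1}=R_{kl}w_k/w_l$, and sum over $m$ and over $k<l$. Since $\alpha_l\le2$ and $\sum_mR_{km}^2\le4$, the result is $O(N(u)^2)$ by (6) and (9). □

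### 3.3 Proof of Proposition 8

By (3),
$$\mathcal A(c,u)=\sum_l\Big\langle c_l,\sum_{k\ne l}\operatorname{sgn}(k-l)Q_{kl}u\Big\rangle-\sum_{k<l}\int r(pq'-qp')\,d\pi.$$
The hypothesis on $u$ gives $\mathcal E(\mathcal Lu)\le\|\mathcal Lu\|^2\le N(u)^2\lesssim\mathcal E(u)$. So the first sum is $O(|c|N(u))$ by Lemma 7(b).

For the second sum, take $G_{kl}$ from Lemma 10. Note that $r=\sigma|r|$ and
$$pq'-qp'=(p-\sigma q)q'-q(p'-\sigma q').$$
In turn, replace $|r|$ by $R_{kl}$, drop the term $q(p'-\sigma q')$, replace $p-\sigma q$ by $\Phi_{kl}(c)$, and replace $q'$ by $G_{kl}$. By Lemma 5,
$$\begin{aligned}&\big|r(pq'-qp')-\sigma R_{kl}\Phi_{kl}(c)G_{kl}\big|\\&\quad\lesssim(|p|+|q|)\Big((R_{kl}-|r|)(|p'|+|q'|)+R_{kl}|p'-\sigma q'|+R_{kl}\zeta|q'|+R_{kl}|q'-G_{kl}|\Big)\\&\quad\lesssim\big(R_{kl}(p^2+q^2)\big)^{1/2}\big(\beta'+R_{kl}(q'-G_{kl})^2\big)^{1/2}.\end{aligned}$$
Now $\sum_{k<l}\int R_{kl}(p^2+q^2)\,d\pi\le\sum_k\alpha_k\|c_k\|^2\le2|c|^2$. By Cauchy–Schwarz, (6) and Lemma 10, the total error is $O(|c|N(u))$.

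It remains to bound $\sum_{k<l}R_{kl}\langle\Phi_{kl}(c),\sigma_{kl}G_{kl}\rangle$. Lemma 10 gives
$$\sum_{k<l}R_{kl}\|G_{kl}\|^2\lesssim\mathcal E(u),\qquad\sum_{k<l}R_{kl}\mathcal E(G_{kl})\lesssim N(u)^2.$$
Since $\kappa\mathcal E(u)\le N(u)^2$, Lemma 9 completes the proof. □

## 4 Rapid relaxation of the damped scan

### 4.1 The effect of one scan

The hypotheses are unchanged by renaming the sites, so we may write the scan as $P=P^{[n]}\cdots P^{[1]}$. Given $f$, put
$$f_0=f,\qquad f_k=P^{[k]}f_{k-1},\qquad c_k=f_{k-1}-f_k=\omega_kQ_kf_{k-1}.$$
Since $\omega_k$ does not depend on $x_k$, the family $c$ is a flow. Its divergence is $f-Pf$. Put
$$M=\sqrt{(\kappa+\varepsilon^2)/\lambda}\ \ge1.$$
Part (b) of the next lemma is a weighted form of the detectability lemma [2]; compare also [6].

**Lemma 11** *For every $f$, the following hold.*

*(a) $\frac\varepsilon2|c|^2\le\|f\|^2-\|Pf\|^2\le|c|^2$.*

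*(b) $\mathcal E(Pf)^{1/2}\le9|c|$.*

*(c) Let $\xi\ge\lambda$, and let $\Pi$ be the projection onto a sum of eigenspaces of $\mathcal L$ with eigenvalues in $[\xi,1]$. Then*
$$\|\Pi(f+Pf)\|\lesssim M|c|+\xi^{-1/2}\|f-Pf\|.$$

**Proof.** Put $\gamma_k=(2-\omega_k)/\omega_k$. Then
$$Q_k(f_{k-1}+f_k)=\gamma_kc_k,\qquad\varepsilon/2\le\gamma_k\le\min(1,\varepsilon+2|\mu_k|).\tag{10}$$

(a) Sum the identities $\|f_{k-1}\|^2-\|f_k\|^2=\langle c_k,\gamma_kc_k\rangle$.

(b) Let $j\ne k$. The function $\omega_k$ is 2-Lipschitz in $h_k$. So on each square for the pair $j,k$, it is within $2R_{jk}$ of a constant $\bar\omega\in[1,2]$. By (2),
$$\|Q_jf_k-(Q_j-\bar\omega Q_{jk})f_{k-1}\|\le4R_{jk}\|Q_kf_{k-1}\|.$$
Since $|1-\bar\omega|\le1$ and $\omega_k\ge1$, this gives
$$\|Q_jf_k\|\le\|Q_jf_{k-1}\|+4R_{jk}\|c_k\|.\tag{11}$$
Also $\|Q_jf_j\|\le\|Q_jf_{j-1}\|\le\|c_j\|$. Therefore $\|Q_jPf\|\le\|c_j\|+4\sum_kR_{jk}\|c_k\|$, and (b) follows because $\varrho\le2$.

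(c) Telescoping gives
$$f+Pf=f_{k-1}+f_k+\sum_{l<k}c_l-\sum_{l>k}c_l.$$
Take the inner product with $Q_ku$ and sum over $k$. By (10),
$$\langle f+Pf,\mathcal Lu\rangle=\sum_k\langle c_k,\gamma_kQ_ku\rangle+\mathcal A(c,u).\tag{12}$$
Choose $u=\mathcal L^{-1}\Pi(f+Pf)$ in the range of $\Pi$, and let $X=\|\Pi(f+Pf)\|$. The left side of (12) is $X^2$. Moreover $\mathcal E(u)\le X^2/\xi\le X^2/\lambda$, so
$$N(u)+\varepsilon\mathcal E(u)^{1/2}\lesssim MX.$$
By (10) and Lemma 7(a), the sum in (12) is $O(M|c|X)$. By Proposition 8,
$$|\mathcal A(c,u)|\lesssim M|c|X+\xi^{-1/2}\|f-Pf\|X.$$
This proves (c). □

The maps from $f$ to $Pf$ and to $c$ are linear. Taking real and imaginary parts, Lemma 11 therefore holds for complex $f$ as well.

### 4.2 A resolvent bound

Put
$$T=\frac{M^2}\varepsilon=\frac{\kappa+\varepsilon^2}{\varepsilon\lambda}.$$
Since $\kappa\ge\lambda$, we have $T\ge2/\sqrt\lambda$.

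**Lemma 12** *If $f$ is a complex function of mean zero and $|z|=1$, then $\|f\|\lesssim T\,\|Pf-zf\|$.*

**Proof.** Assume that $\|f\|=1$, and put $\delta=\|Pf-zf\|$ and $s=|1-z|$. Since $1-\delta\le\|Pf\|\le1$, Lemma 11(a) gives $|c|\le2\sqrt{\delta/\varepsilon}$.

Let $A\ge1$ be a constant, to be chosen. Split the positive eigenvalues of $\mathcal L$ into three classes: those at most $A^2s^2$, those in $(A^2s^2,1]$, and the rest. Let $\Pi_1,\Pi_2,\Pi_3$ be the corresponding projections, so that $f=\Pi_1f+\Pi_2f+\Pi_3f$.

If the first class is nonempty, then $s\ge\sqrt\lambda/A$. By (1), $\|\Pi_1(f-Pf)\|\le As|c|$. Hence $s\|\Pi_1f\|\le As|c|+\delta$, and so
$$\|\Pi_1f\|\le A\big(|c|+\delta/\sqrt\lambda\big).$$

If the second class is nonempty, then $s<1$ and so $|1+z|\ge1$. Apply Lemma 11(c) with $\xi=\max(\lambda,A^2s^2)$, using $\|f-Pf\|\le s+\delta$. This gives
$$\|\Pi_2f\|\le\|\Pi_2(f+Pf)\|+\delta\le C_0\big(M|c|+1/A+\delta/\sqrt\lambda\big),$$
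where $C_0\ge1$ is an absolute constant that does not depend on $A$.

The eigenvalues in the third class exceed 1. So Lemma 11(b) gives
$$\|\Pi_3f\|\le\|\Pi_3Pf\|+\delta\le9|c|+\delta.$$

Choose $A=2C_0$ and add the three bounds. We obtain
$$1\lesssim M|c|+\delta/\sqrt\lambda\lesssim\sqrt{T\delta}+T\delta.$$
Hence $T\delta\gtrsim1$. □

### 4.3 The bound on the relaxation time – proof of Theorem 1 and Corollary 2

For a contraction, a uniform resolvent bound gives a rate of decay; see [22] for continuous time. Here is the discrete argument.

Let $f$ have mean zero, and let $m$ be a positive integer. Put $\phi(t)=(\min(t,2m-t))_+$ and $F(z)=\sum_{t\ge0}\phi(t)z^{-t}P^tf$. Then
$$(P-z)F(z)=\sum_{t=1}^{2m}\big(\phi(t-1)-\phi(t)\big)z^{1-t}P^tf.$$
Apply Lemma 12 to $F(z)$, square, and integrate over the unit circle. Since $\|P^tf\|$ is nonincreasing, Parseval's identity gives
$$m^3\|P^{2m}f\|^2\lesssim\sum_t\phi(t)^2\|P^tf\|^2\lesssim T^2m\|f\|^2.$$
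Thus $\|P^{2m}f\|\le\frac12\|f\|$ once $m$ is a large enough constant multiple of $T$. This proves Theorem 1.

For Corollary 2, recall that $\lambda\ge1-\varrho=\varepsilon^2$, so $T\le2/\varepsilon$. Suppose that the initial distribution has density $\varphi$ with respect to $\pi$. On functions of mean zero, $P^t$ and its adjoint have the same norm. So the total variation distance after $t$ scans is at most $2^{-\lfloor t/t_{\rm rel}\rfloor}\|\varphi\|$.

In (a), $\|\varphi\|^2=1/\pi(x)$. In (b), $\|\varphi\|^2=Z(J)Z(-J)$, where $Z(J)$ is the uniform average of $\exp(\frac12x^TJx)$. The moments of uniform spins are nonnegative and are at most those of independent standard Gaussians. Expanding the exponential therefore gives $Z(\pm J)\le\det(I-R)^{-1/2}$. Since $\operatorname{tr}R=0$,
$$\log\|\varphi\|^2\le\sum_{i\ge2}\frac{\operatorname{tr}(R^i)}i\le\operatorname{tr}(J^2)\sum_{i\ge2}\frac{\varrho^{i-2}}i\lesssim\operatorname{tr}(J^2)\log\frac2{1-\varrho}.$$
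This proves Corollary 2.

## 5 Lower bounds

### 5.1 Proof of Theorem 3

Let $f$ satisfy $\mathcal Lf=\lambda f$ and $\|f\|=1$.

(a) Every update of a binary spin has the form $I-\omega_kQ_k$. Here $\omega_k\in[0,2]$ is the sum of the two flip probabilities, and does not depend on $x_k$. The random-update matrix $P$ is therefore self-adjoint, and $\langle f,(I-P)f\rangle\le2\lambda/n$. Since $1-y^t\le t(1-y)$ for $y\in[-1,1]$, at $t=t_{\rm rel}$ we have
$$\tfrac12\le\langle f,(I-P^t)f\rangle\le2t\lambda/n.$$

(b) Let $P$ be the scan, and let $c^{(i)}$ be the flow of Section 4.1 for the function $P^if$. The proof of Lemma 11(a) used no assumption on $\pi$, so $\sum_i|c^{(i)}|^2\le2/\varepsilon$. At $t=t_{\rm rel}$, (1) gives
$$\tfrac12\le\langle f-P^tf,f\rangle\le\sqrt\lambda\sum_{i<t}|c^{(i)}|\le\sqrt{2t\lambda/\varepsilon}.$$

(c) Let $v_j=\|Q_jf\|$, so that the Euclidean norm of $v$ is $|v|=\sqrt\lambda$. Let $L_{jk}=R_{jk}$ if $P^{[k]}$ is applied to $f$ before $P^{[j]}$, and let $L_{jk}=0$ otherwise. Inequality (11) holds for all $\varepsilon\in[0,1]$. With $\omega_j\le2$, it gives
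$$\|c_j\|\le2v_j+8\sum_kL_{jk}\|c_k\|.$$
Since $L$ is nilpotent,
$$|c|\le W\sqrt\lambda,\qquad\text{where}\quad W=2\sum_{i\ge0}8^i|L^iv|/|v|.$$
The number $W$ depends on the order but not on $\varepsilon$.

Now choose the order uniformly at random. The entry $(L^iv)_j$ is a sum over walks $j=j_0,\dots,j_i$ along which the update times decrease. By Cauchy–Schwarz and $Rw\le\varrho w$,
$$(L^iv)_j^2\le\varrho^iw_j\sum_k(L^i)_{jk}v_k^2/w_k.$$
A given walk is decreasing with probability at most $1/(i+1)!$. Summing over $j$ and using $Rw\le\varrho w$ again gives
$$\mathrm E|L^iv|^2\le\varrho^{2i}|v|^2/(i+1)!.$$
Thus $\mathrm EW\lesssim1$. By Markov's inequality, $W\lesssim1/\delta$ for all but a fraction $\delta$ of the orders.

Finally, $\|Pf\|\le1$ and (1) give
$$\|f-Pf\|^2\le2\langle f-Pf,f\rangle\le2W\lambda.$$
Hence $\|f-P^tf\|\le t\sqrt{2W\lambda}$, and $t_{\rm rel}\ge(8W\lambda)^{-1/2}$. □

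**Remark.** In the setting of (c), Lemma 11(a) gives $\|Pf\|^2\ge1-W^2\lambda$. For most orders, the reversible chain that scans forwards and then backwards therefore has spectral gap $O(\lambda)$. That chain is used for the boundary case in [13]. The speed-up cannot be obtained from it, or from any bound on the $L^2$ contraction of a single scan.

### 5.2 Regular graphs – proof of Observation 4

The lower bound was shown in Section 2.4. For the upper bound, define vectors $y=x-\mu$ and $e=h-\mu$, where $h=Jx$. All expectations are under $\pi$. For $j\ne k$,
$$\mathrm E[y_jy_k]=-\mathrm E[(1-\mu_j^2)D_j\mu_k],\qquad J_{jk}\big(1-(|h_k|+2/\Delta)^2\big)\le D_j\mu_k\le J_{jk}.\tag{13}$$
Also $D_j\mu_k\ge0$, so $|\mathrm E[y_jy_k]|\le J_{jk}$. Since $\mathrm E[y_j^2]\le1$, it follows that
$$\mathrm E[y^TJy]\ge-\operatorname{tr}(J^2),\qquad\mathrm E|Jy|^2\le2\operatorname{tr}(J^2).$$

We first show that the local fields are small. As $h_k$ does not depend on $x_k$, we have $\mathrm E[h\cdot y]=0$. On the other hand, $y-e=(I-J)x$, so
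$$h\cdot y=h\cdot e+h^T(I-J)h+(y-e)^TJ(y-e)\ge h\cdot e+y^TJy-|Jy|^2-2|e|^2.$$
Since $|h_k|\le1$, the entry $e_k$ has the sign of $h_k$ and satisfies $|h_k|^3/5\le|e_k|\le|h_k|/4$. In particular $2|e|^2\le\frac12h\cdot e$. Taking expectations,
$$\tfrac15\sum_k\mathrm E[h_k^4]\le\mathrm E[h\cdot e]\le6\operatorname{tr}(J^2)\le6n/\Delta.$$
Hence $\sum_k\mathrm E[h_k^2]\lesssim n\Delta^{-1/2}$.

Now take $u=\sum_kx_k$, so that $\mathcal Lu=\sum_ky_k$ and $\mathcal E(u)=\sum_k\mathrm E[1-\mu_k^2]\gtrsim n$. By (13),
$$\|\mathcal Lu\|^2=\sum_j\mathrm E\Big[(1-\mu_j^2)\Big(1-\sum_{k\ne j}D_j\mu_k\Big)\Big]\le n(1-\varrho)+\sum_k\mathrm E\big[(|h_k|+2/\Delta)^2\big].$$
Therefore $\lambda\le\|\mathcal Lu\|^2/\mathcal E(u)\lesssim1-\varrho+\Delta^{-1/2}$. □
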